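# A resonance criterion for the fast forward–backward splitting algorithm with oscillating step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study which oscillations of the step size preserve the $O(1/n^2)$ rate of FISTA with its classical inertial parameters. Let the steps $\lambda_n$ lie in a compact subinterval of $(0,1/L)$, and call an integer interval $(m,n]$ *$r$-resonant* if $\sum_{m<k<n}(k-m)(n-k)(\lambda_{k+1}-\lambda_k)>r(n-m)$. We find two levels $r_0<r_1$, depending only on $L$ and the subinterval, with the following properties. If every disjoint family of $r_0$-resonant intervals has summable reciprocal lengths, then the rate holds and the iterates converge weakly for every solvable composite convex problem in a Hilbert space. If this summability fails at level $r_1$, then the rate fails for a Lipschitz convex function on $\ell^2$. This gives a necessary and sufficient condition for a bounded pattern of oscillation to preserve the rate at small amplitude. It also shows that a nonincreasing tolerance $|\lambda_n-\lambda|\le b_n$ guarantees the rate exactly when $\sum b_n^2<\infty$. We apply the result to the split feasibility problem, and give steps $\lambda+O(n^{-1/2})$ for which the iterates are unbounded on the function $|x|$.

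**MSC:** 47H05; 47J25; 65K05; 90C25

**Keywords:** Convex minimization problem; Forward–backward method; FISTA; Nonmonotone step size; Parametric resonance; Split feasibility problem

## 1 Introduction

Let $H$ be a real Hilbert space. Let $f:H\to\mathbb R$ be convex with an $L$-Lipschitz gradient, and let $G:H\to\mathbb R\cup\{\infty\}$ be proper, convex and lower semicontinuous. The convex minimization problem (CMP) is to find $x^*\in H$ such that
$$\Phi(x^*)=\Phi^*:=\min_{x\in H}\Phi(x),\qquad \Phi=f+G. \tag{1.1}$$
We always assume that a solution exists. If $f(x)=\frac12\operatorname{dist}(Ax,Q)^2$ and $G$ is the indicator function of $C$, then CMP covers the split feasibility problem of finding $x\in C$ with $Ax\in Q$ [1].

Put $t_0=0$ and $t_n=\frac12\big(1+\sqrt{1+4t_{n-1}^2}\big)$. The fast forward–backward algorithm (FISTA) [2, 3], with steps $\lambda_n>0$ and errors $\varepsilon_n\in H$, is as follows: $y_1=x_0\in H$ and
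$$\begin{cases}x_n=\operatorname{prox}_{\lambda_nG}\big(y_n-\lambda_n\nabla f(y_n)+\varepsilon_n\big),\\ y_{n+1}=x_n+\dfrac{t_n-1}{t_{n+1}}(x_n-x_{n-1}),\end{cases}\qquad n\ge1. \tag{1.2}$$
Beck and Teboulle [3] proved that $\Phi(x_n)-\Phi^*=O(1/n^2)$ for nonincreasing steps in a compact subinterval of $(0,1/L]$. For a constant step, Schmidt, Le Roux and Bach [4] allowed errors with $\sum n\|\varepsilon_n\|<\infty$. Convergence of the iterates for a constant step was proved by Jang and Ryu [5] and by Boţ, Fadili and Nguyen [6].

Many inertial splitting algorithms place no monotonicity restriction on the steps. Tianchai [7] studied a viscosity algorithm for split monotone variational inclusions in which the forward–backward steps need only stay in a fixed range and converge. He used the inertial parameters of (1.2) for finitely many iterations and then replaced them by small ones. Among the steps that he tested were
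$$\lambda_n=\lambda\Big(1\pm\frac{(-1)^n}{n+1}\Big), \tag{1.3}$$
which were the fastest in his convex minimization example. This raises the question treated here: for which step sizes can the inertial parameters be kept forever, with the accelerated rate?

The usual proof loses a factor $\lambda_{n+1}/\lambda_n$ whenever the step increases, and for (1.3) these factors multiply to order $n$. Earlier work avoids this loss by adapting the inertial parameters to the steps, as in Güler [8] and Scheinberg, Goldfarb and Bai [9], or by making the increases summable, as in Liu, Wang and Liu [10]. When $G=0$, a perturbed step is a special relative gradient error; see [11, 12] for accelerated methods under such errors. Banman et al. [13] identified parametric resonance as a cause of divergence of stochastic momentum methods. We know of no earlier necessary condition on the oscillation of the steps in (1.2).

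We give one condition that is both sufficient and necessary, up to a constant factor in its single parameter. It rests on a mechanical picture. In suitable variables, (1.2) describes a particle without friction. If the particle climbs a slope and comes back during an interval $I$, the discretization dissipates a fraction of order $1/|I|$ of its energy. The particle gains energy if the steps are larger on the way down than on the way up. The resonant intervals are those on which this gain is at least of the order of the loss. We show that the gains from any disjoint family of such intervals can be accumulated by one convex function, and that no other mechanism can destroy the rate.

The paper is organized as follows. Section 2 contains notation and three lemmas. In Sect. 3, we prove the criterion. In Sect. 4, we apply it to convex minimization, split feasibility and soft thresholding.

## 2 Preliminaries

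Throughout, $0<\lambda_-\le\lambda_n\le\lambda_+$ and $\Theta=\lambda_+/\lambda_-$. An *interval* is a set $I=(m,n]=\{m+1,\dots,n\}$, and $|I|=n-m$. We write $(a)_+$ and $(a)_-$ for the positive and negative parts of a number $a$.

Put $\tau_n=t_n^2$, so that $\tau_n-\tau_{n-1}=t_n$. The differences $t_n-t_{n-1}=t_n/(t_n+t_{n-1})$ decrease and lie in $(\frac12,1]$. Hence $n/2\le t_n\le n$, and $t_n\le2t_m$ if $n\le2m$. Define
$$g_n=\frac{y_n-x_n+\varepsilon_n}{\lambda_n},\qquad z_0=x_0,\qquad z_n=x_{n-1}+t_n(x_n-x_{n-1}),\qquad X_n=\tau_nx_n .$$
Since $y_n=x_{n-1}+(z_{n-1}-x_{n-1})/t_n$, algorithm (1.2) is equivalent to
$$X_0=0,\qquad z_n=z_{n-1}-t_n\lambda_ng_n+t_n\varepsilon_n,\qquad X_n=X_{n-1}+t_nz_n, \tag{2.1}$$
together with $g_n\in\nabla f(y_n)+\partial G(x_n)$. We call $\tau_n$ the time, $X_n$ the position, $z_n$ the velocity and $g_n$ the force. Note that the force acts in the direction $-g_n$.

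For an increasing grid $u=(u_k)$ with $u_0=0$, let $\Lambda_u$ be the continuous function with $\Lambda_u(0)=0$ and slope $\lambda_k$ on $[u_{k-1},u_k]$. For $I=(m,n]$, integration by parts gives
$$\begin{aligned}D_u(I)&:=\sum_{m<k<n}(u_k-u_m)(u_n-u_k)(\lambda_{k+1}-\lambda_k)\\&=(u_n-u_m)\big(\Lambda_u(u_m)+\Lambda_u(u_n)\big)-2\int_{u_m}^{u_n}\Lambda_u .\end{aligned} \tag{2.2}$$
We write $D$ for the grid $u_k=k$, and $D_\tau$ and $\Lambda$ for the grid $u_k=\tau_k$.

The least concave majorant of $\Lambda_u$ on $[u_m,u_n]$ touches $\Lambda_u$ at some grid points, including both ends. The intervals between consecutive contact points are the *gaps* of $I$. On a gap the majorant is the chord.

**Lemma 2.1** ([14]) *For a finite nonnegative sequence $(\alpha_k)$, let $\omega_l$ be the largest average of $\alpha_k$ over an interval containing $l$. Then $\sum\omega_l^2\le C\sum\alpha_k^2$, where $C$ is an absolute constant.*

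**Lemma 2.2** *Let $I=(m,n]$ with $n\le2m$, and let $r>0$.*

(i) *If $D(J)\le r|J|$ for all intervals $J\subset I$, then $D_\tau(J)\le2r\tau_n|J|$ for all $J\subset I$.*

(ii) *If $D_\tau(J)\le r\tau_n|J|$ for all $J\subset I$, then $D(I)\le8r|I|$.*

*Proof* Let $R_k\ge0$ vanish at $m$ and $n$. Suppose that its slope with respect to $u$ drops at $u_k$ by at most $\kappa(u_{k+1}-u_{k-1})/2$. Write $\Lambda_u=P-B$, where $P$ is the least concave majorant. The slopes of $P$ decrease, so two summations by parts give
$$\sum_{m<k<n}R_k(\lambda_{k+1}-\lambda_k)\le\kappa\int_{u_m}^{u_n} B=\frac\kappa2\sum_{\text{gaps }J}D_u(J).$$
For (i), it is enough to treat $J=I$. Take $u_k=k$ and $R_k=(\tau_k-\tau_m)(\tau_n-\tau_k)$. The second difference of $R$ is $(t_{k+1}-t_k)(\tau_n+\tau_m-2\tau_k)-\tau_k-\tau_{k+1}$, so $\kappa=3\tau_n$ works.

For (ii), take $u=\tau$ and $R_k=(k-m)(n-k)$. The slopes $(n+m-2k+1)/t_k$ drop by at most $2/t_m+m/t_m^2\le4/t_m$, so $\kappa=16/\tau_n$ works. ∎

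For $I=(m,n]$ we put
$$T=\tau_n-\tau_m,\qquad S=\sum_{k\in I}t_k\lambda_k,\qquad M=\sum_{k\in I}t_k\lambda_k(\tau_n-\tau_{k-1}),\qquad \rho=\frac{TS}{M}-1 .$$

**Lemma 2.3** (i) *We have $\frac12\lambda_-T^2\le M\le TS\le\lambda_+T^2$ and*
$$(\rho-1)M=D_\tau(I)-\sum_{k\in I}\tau_k\lambda_k. \tag{2.3}$$
*Moreover, $\rho\le2\Theta-1$, and $\rho\ge1/(4\Theta)$ if $t_n\le T/2$.*

(ii) *If $g_k=g$ and $\varepsilon_k=0$ on $I$, then $z_n=z_m-Sg$ and $X_n=X_m+Tz_m-Mg$. For $m\le k\le n$,*
$$\langle g,X_k\rangle\ge\chi(\tau_k)+\tfrac12\lambda_-\|g\|^2(\tau_k-\tau_m)(\tau_n-\tau_k), \tag{2.4}$$
*where $\chi$ is the affine function that gives equality at $k=m$ and $k=n$.*

*Proof* Identity (2.3) follows from (2.2). The bounds in (i) follow from
$$2\sum_It_k(\tau_n-\tau_{k-1})=T^2+\sum_It_k^2,\qquad 2\sum_It_k(\tau_{k-1}-\tau_m)=T^2-\sum_It_k^2 .$$
The formulas in (ii) are obtained by summing (2.1). At $\tau_k$, the slope of $\langle g,X_k\rangle$ drops by $t_{k+1}\lambda_{k+1}\|g\|^2$, and the slope of $(\tau_k-\tau_m)(\tau_n-\tau_k)$ drops by $t_k+t_{k+1}$. Thus the difference of the two sides of (2.4) is concave, and it vanishes at both ends. ∎

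## 3 Main result

We call an interval $I$ *$r$-resonant* if $D(I)>r|I|$. Our condition on the steps is as follows:
$$\sum_j\frac1{|I_j|}<\infty\quad\text{for every family of pairwise disjoint $r$-resonant intervals }I_j. \tag{$\mathrm R_r$}$$
It makes sense for any real sequence, and it becomes weaker as $r$ increases.

**Theorem 3.1** *There is an absolute constant $c_*>0$ with the following property. Let $0<\lambda_-\le\lambda_n\le\lambda_+$ for all $n$.*

(i) *Assume that $L\lambda_+<1$ and that $(\mathrm R_r)$ holds with $r=c_*\lambda_-(1-L\lambda_+)$. Then there is a constant $C_*$, depending only on $L$ and $(\lambda_n)$, such that for every problem (1.1), every solution $x^*$ and all errors with $\sum k\|\varepsilon_k\|<\infty$, the sequence (1.2) satisfies*
$$\Phi(x_n)-\Phi^*\le\frac{C_*}{n^2}\Big(\|x_0-x^*\|+\sum_{k\ge1}k\|\varepsilon_k\|\Big)^2,\qquad n\ge1,$$
*and converges weakly to a solution.*

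(ii) *Assume that $(\mathrm R_r)$ fails with $r=16\lambda_+$. Then there are a Lipschitz convex function $G:\ell^2\to[0,\infty)$ with $G(0)=0$ and a point $x_0$ such that (1.2), with $f=0$ and no errors, satisfies $\limsup_n n^2G(x_n)=\infty$.*

### 3.1 Sufficiency

Fix a solution $x^*$. Put $\eta=1-L\lambda_+$ and
$$W_n=\tfrac12\|z_n-x^*\|^2,\qquad F_n=\tau_n\big(\Phi(x_n)-\Phi^*\big),\qquad w_n=z_{n-1}-z_n,\qquad e_n=t_n\|\varepsilon_n\|,$$
with $F_0=0$. The affine function
$$\ell_n(x)=f(y_n)+\langle\nabla f(y_n),x-y_n\rangle+G(x_n)+\langle g_n-\nabla f(y_n),x-x_n\rangle$$
has gradient $g_n$ and satisfies $\ell_n\le\Phi$. By the descent lemma, $\tau_n(\Phi-\ell_n)(x_n)\le\frac L2\|w_n\|^2$. Put $p_n=\ell_n(z_n)-\Phi^*$ and $q_n=\Phi^*-\ell_n(x^*)\ge0$. By (2.1),
$$W_n-W_{n-1}\le-t_n\lambda_n(p_n+q_n)-\tfrac12\|w_n\|^2+e_n\|z_n-x^*\|. \tag{3.1}$$

For fixed $i$, the sequence $\tau_k(\ell_i(x_k)-\Phi^*)$ is at most $F_k$. It is at least $F_i-\frac L2\|w_i\|^2$ at $k=i$, and its increments are $t_k(p_i+\langle g_i,z_k-z_i\rangle)$. This gives
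$$F_n-F_{n-1}\le t_np_n+\tfrac L2\|w_n\|^2. \tag{3.2}$$
For $i<j$, we bound $F_j-F_i$ from below using $\ell_i$ and from above using $\ell_j$. Comparing the two bounds, we obtain
$$p_i-p_j\le(\|g_i\|+\|g_j\|)\sum_{i<k\le j}\|w_k\|+\frac{L(\|w_i\|^2+\|w_j\|^2)}{2(\tau_j-\tau_i)}. \tag{3.3}$$

Write $\sigma(i,j)=(\Lambda(\tau_j)-\Lambda(\tau_i))/(\tau_j-\tau_i)\in[\lambda_-,\lambda_+]$ and $\xi_k=e_k\|z_k-x^*\|+e_k^2$. In this subsection $C$ denotes absolute constants. The level-set argument in the next proof is in the spirit of John and Nirenberg [15].

**Lemma 3.2** *Let $r=c_*\lambda_-\eta$ with $c_*$ sufficiently small. If $n\le2m$ and $I=(m,n]$ contains no $r$-resonant interval, then*
$$W_n+\Big(\min_{m\le k<n}\sigma(k,n)\Big)F_n+\sum_{k\in I}t_k\lambda_kq_k\le W_m+\Big(\max_{m<k\le n}\sigma(m,k)\Big)F_m+\sum_{k\in I}\xi_k .$$

*Proof* The maximum and the minimum are the first and the last slope of the least concave majorant of $\Lambda$ on $[\tau_m,\tau_n]$. These slopes decrease and $F_k\ge0$, so we may assume that $I$ is a single gap.

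Let $\sigma=\sigma(m,n)$, and let $B\ge0$ be the chord minus $\Lambda$. Its grid values satisfy $B_m=B_n=0$ and $B_k-B_{k-1}=t_k(\sigma-\lambda_k)$. Adding (3.1) and $\sigma$ times (3.2) over $I$, we have
$$W_n+\sigma F_n+\sum_It_k\lambda_kq_k\le W_m+\sigma F_m+Z-\frac\eta2\sum_I\|w_k\|^2+\sum_Ie_k\|z_k-x^*\|,$$
where $Z=\sum_{m<k<n}B_k(p_k-p_{k+1})$. It remains to prove that
$$Z\le\frac{Cr}{\lambda_-}\sum_I\big(\|w_k\|^2+e_k^2\big). \tag{3.4}$$

By (2.2) and Lemma 2.2(i), the average of $B$ over any $[\tau_i,\tau_k]\subset[\tau_m,\tau_n]$ is at most $\frac12(B_i+B_k)+b$, where $b=2rt_n$. Fix $s>0$, and let $\{i+1,\dots,j-1\}$ be a maximal run of indices with $B_k>s$. Let $h$ be the piecewise linear function on $[\tau_i,\tau_j]$ with values $h_k=(B_k-s)_+$. Raising an endpoint value preserves the bound on the average. Since $h_i=0$, we get
$$Y_k:=\int_{\tau_i}^{\tau_k}(h-2b)\le\tfrac12(\tau_k-\tau_i)(h_k-2b),\qquad i<k\le j. \tag{3.5}$$

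We claim that all $Y_k\le0$. We have $Y_j<0$, so otherwise $Y_k>0\ge Y_{k+1}$ for some $k$. Then $h_k>2b$ by (3.5), and hence $0\ge Y_{k+1}>\frac12t_{k+1}(h_{k+1}-2b)$. This contradicts (3.5) at $k+1$.

It follows that $\sum_{i<l\le k}h_l\le8b(k-i)$. Therefore the set
$$E=\{l:i<l<j,\ h_l\le32b\}$$
contains at least three quarters of every initial segment of the run. By symmetry, the same holds for every final segment.

Let $\omega_l$ be the maximal function of $\|w_k\|+e_k$ on $I$. Since $\|g_k\|\le(\|w_k\|+e_k)/(t_k\lambda_-)$ and $L<1/\lambda_-$, inequality (3.3) gives
$$p_l-p_{l'}\le\frac{C}{\lambda_-t_n}(l'-l)\big(\omega_l^2+\omega_{l'}^2\big),\qquad l\le l'\text{ in }I. \tag{3.6}$$
For each $d\ge0$ with $2^{d+1}\le j-i$, the set $E$ has at least $2^{d-2}$ points at a distance in $(2^{d-1},2^d]$ from $i$. Choose among them a point $l_d$ with the smallest $\omega$. Choose $l_d'$ in the same way from $j$. Apply (3.6) along the chain
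$$i+1=l_0<l_1<\dots<l_1'<l_0'=j-1<j,$$
whose two middle points may coincide. Each link at $l_d$ or $l_d'$ has length at most $C2^d$, and $\omega_j\le2\omega_{j-1}$. Hence
$$\sum_{i<k<j}(p_k-p_{k+1})=p_{i+1}-p_j\le\frac C{\lambda_-t_n}\sum_{l\in E}\omega_l^2 .$$
Sum over the runs and integrate over $s$. The left side becomes $Z$. An index $l$ is counted on the right only when $B_l-32b\le s<B_l$. Thus $Z\le C(r/\lambda_-)\sum_I\omega_l^2$, and Lemma 2.1 gives (3.4). ∎

*Proof of Theorem 3.1(i)* First, we cover the indices by long stretches without resonance. For $I=(m,m']$ put $d_I(n)=\max\{|n-m|,|n-m'|\}$. Let $d(n)$ be the minimum of $n$ and of all $d_I(n)$ with $I$ resonant. This function is 1-Lipschitz.

Select disjoint resonant intervals greedily in order of length. Every resonant $I$ then meets a selected $I'$ with $|I'|\le|I|$, and so $d_{I'}\le3d_I$. By $(\mathrm R_r)$,
$$\sum_{n\ge1}\frac1{d(n)^2}\le\sum_{n\ge1}\frac1{n^2}+9\sum_{I'}\sum_{n\ge1}\frac1{d_{I'}(n)^2}\le C+C\sum_{I'}\frac1{|I'|}<\infty .$$
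In particular, $d(n)\to\infty$. Start from a large $s_0$, and put $l_i=\lfloor d(s_i)/20\rfloor$ and $s_{i+1}=s_i+l_i$. Then $\sum1/l_i<\infty$. The interval $(s_{i-1},s_{i+2}]$ has length at most $Cl_i$, contains no resonant interval, and satisfies $s_{i+2}\le2s_{i-1}$.

Next, we choose the points at which the estimates of Lemma 3.2 are joined. Put $a=t_{s_{i-1}}$ and $\kappa=48r/(al_i^2)$. Consider the least concave majorant of the grid values $\Lambda(\tau_k)-\kappa\tau_k^2$ for $s_{i-1}\le k\le s_{i+2}$. On a gap $J$ these values lie below their chord. Hence (2.2) and Lemma 2.2(i) give
$$\tfrac13\kappa a^3\big(|J|^3-|J|\big)\le D_\tau(J)\le8ra^2|J| .$$
Thus $|J|\le l_i$, and there is a contact point $m_i$ with $s_i\le m_i<s_{i+1}$. For $s_{i-1}\le k<m_i<k'\le s_{i+2}$, this implies
$$\sigma(m_i,k')-\sigma(k,m_i)\le\kappa(\tau_{k'}-\tau_k)\le Cr/l_i. \tag{3.7}$$

Apply Lemma 3.2 on the successive intervals $(m_i,m_{i+1}]$, cutting the last one at $n$. By (3.7), the junction at $m_i$ costs a factor of at most $1+Cr/(\lambda_-l_i)$, and the product of these factors is finite. For the finitely many steps $k\le m_1$, add (3.1) and $\lambda_k$ times (3.2); each junction there costs a factor of at most $\Theta$. We obtain
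$$W_n+\lambda_-F_n+\sum_{k\le n}t_k\lambda_kq_k\le C'\Big(W_0+\sum_{k\le n}\xi_k\Big), \tag{3.8}$$
where $C'$ depends only on $L$ and $(\lambda_n)$.

Let $e=\sum e_k$ and $R_n=\max_{k\le n}\|z_k-x^*\|$. Then $\frac12R_n^2\le C'(W_0+eR_n+e^2)$, so $R_n$ is at most a constant multiple of $\|x_0-x^*\|+e$. The rate now follows from (3.8).

Finally, we prove weak convergence, following the idea of [5, 6]. The points $x_n=\tau_n^{-1}\sum_{k\le n}t_kz_k$ are bounded, and their weak cluster points are solutions. Let $x'$ and $x''$ be two cluster points, with corresponding numbers $q_k'$ and $q_k''$. Then
$$\langle w_k,x'-x''\rangle=t_k\lambda_k(q_k''-q_k')-t_k\langle\varepsilon_k,x'-x''\rangle,$$
which is absolutely summable by (3.8). Hence $\langle z_n,x'-x''\rangle$ converges, and so does $\langle x_n,x'-x''\rangle$. Therefore $x'=x''$. ∎

### 3.2 Necessity

We first construct forces and a solution of (2.1) without errors, and then a convex function that has these forces as subgradients. Obtaining a function from a prescribed trajectory is the convex interpolation technique; see [16].

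For a state $(X,z)$ with $X\ne0$, write $z=\kappa X+u$ with $u\perp X$. A *free flight* is a motion with zero force. Let $J$ be an interval with $\rho\ge1$ that starts in the state $(X,z)$. A *bounce* on $J$ is the motion under the constant force
$$b=\frac{u/2-v\mathbf e}{S},\qquad v=\tfrac12\sqrt{2\rho+1}\,\|u\|,$$
where $\mathbf e$ is a coordinate vector not used before.

**Lemma 3.3** *Suppose that the velocities of a trajectory have nonnegative coordinates up to some index, at which $X\ne0$ and $u\ne0$. Continue it by finitely many free flights and bounces, and afterwards by velocities that are nonnegative multiples of the last one.*

(i) *All velocities have nonnegative coordinates. A bounce adds $\frac12(\rho-1)\|u\|^2$ to $\|z\|^2$, and the speed during it is at most its final speed. No flight or bounce decreases $\|X\|\|u\|$.*

(ii) *Suppose also that initially*
$$\langle u,Y\rangle\le0\quad\text{for all earlier positions }Y, \tag{3.9}$$
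*and that $T\|z\|\le\frac12\|X\|$ at both ends of each bounce, where $T$ is its duration. Then the force $b$ of a bounce on $J$ satisfies $\langle b,X_k\rangle\ge0$ for $k\in J$, and $\langle b,X_k\rangle\le0$ for all other $k$.*

*Proof* (i) By induction $\kappa\ge0$. The velocities during a bounce are
$$(1-\theta/2)z+(\theta/2)\kappa X+\theta v\mathbf e,\qquad0\le\theta\le1, \tag{3.10}$$
so their coordinates are nonnegative. With $\nu=M/S=T/(1+\rho)$, the final state is
$$z'=\kappa X+\tfrac12u+v\mathbf e,\qquad X'=(1+\kappa T)X+(T-\tfrac\nu2)u+\nu v\mathbf e .$$
This gives the gain in $\|z\|^2$ and the equalities $\langle b,X\rangle=\langle b,X'\rangle=0$. The bound on the speed follows from convexity of the norm.

Write $z=z^0+z^1$ with $z^0\perp b$ and $z^1$ parallel to $b$. Then $X'=X+Tz^0$ and $z'=z^0-\rho z^1$. The quantity $\|X\|\|u\|$ is the area $\|X\wedge z\|$, which is constant during a flight. Since $\|X'\|\ge\|X\|$,
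$$\|X'\wedge z'\|^2=\|X\wedge z^0\|^2+\rho^2\|X'\|^2\|z^1\|^2\ge\|X\wedge z\|^2 .$$

(ii) We first show that (3.9) is preserved. Write $z'=\kappa'X'+u'$ at the end of a move. We claim that the projection of $u'$ onto the span of $X$ and $u$ is $\alpha u-\beta X$ with $\alpha,\beta\ge0$.

For a flight, $\kappa'$ is a weighted mean of $\kappa/(1+\kappa T)$ and $1/T$, which gives the claim. For a bounce, $\kappa'$ is a weighted mean of $\kappa/(1+\kappa T)$, $1/(2T-\nu)$ and $1/\nu$. The first of these is the smallest because $\kappa T\le\frac12$, so $\beta\ge0$. Also $\alpha=\frac12-\kappa'(T-\frac\nu2)\ge0$, because $\kappa'T\le\frac12$.

Since $\langle X,Y\rangle\ge0$, it follows that $\langle u',Y\rangle\le0$ for all positions $Y$ up to and including $X$. During the move, $\langle u',z_k\rangle$ is monotone and ends at $\|u'\|^2\ge0$. Hence $\langle u',X_k\rangle$ is at most the larger of its two end values, which is $0$. Thus (3.9) is preserved.

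Before the bounce, $\langle b,X_k\rangle\le0$ by (3.9). On $J$, we have $\langle b,X_k\rangle\ge0$ by (2.4). At the end of $J$, we have $\langle b,X'\rangle=0$ and $\langle b,z'\rangle\le0$. By (3.10) and induction, $b$ is then nonpositive on all later positions and velocities. ∎

Bounces draw their gain from the transversal velocity $u$, which fades as the particle moves away from the origin. The proof therefore uses a sequence of particles, each of which passes its energy to later ones.

*Proof of Theorem 3.1(ii)* The constants $c,C>0$, and those implied by $\asymp$, depend only on $\lambda_\pm$.

*Step 1: the windows.* Take disjoint $16\lambda_+$-resonant intervals $I=(m,n]$ with $\sum1/|I|=\infty$. Those with $|I|>m^{2/3}$ satisfy $1/|I|\le C\sum_{k\in I}k^{-4/3}$, so we may discard them. By Lemma 2.2(ii), each remaining interval contains an interval $J$ with $D_\tau(J)>2\lambda_+\tau_n|J|$. By (2.3), we thus have disjoint intervals $J=(i,i']$, called *windows*, such that
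$$|J|\le i^{2/3},\qquad\rho(J)\ge1+\frac1{|J|},\qquad\sum_J\frac1{|J|}=\infty .$$
Let $\mathcal W_j$ be the set of windows with $2^{j+1}\le\tau_i<2^{j+2}$, and put $\gamma_j=\min\{1,\sum_{J\in\mathcal W_j}1/|J|\}$. Then $\sum\gamma_j=\infty$.

*Step 2: the trajectory.* Let $0=n_0<n_1<\cdots$, and put $a_k=\tau_{n_k}$. Assume that $a_{k+1}\ge Ka_k$, where $K$ and $a_1$ are large. These indices will be chosen in Step 5. Let $I_k=(n_k,n_{k+1}]$, with associated numbers $T_k,S_k,M_k,\rho_k$. Put $\zeta_k=S_k^2/M_k\asymp1$, and put $j(k)=\lfloor\log_2a_k\rfloor$ for $k\ge1$.

The trajectory is the direct sum of *particles* numbered $k\ge-1$, each with its own coordinates in $\ell^2$. Given speeds $v_k>0$, particle $k$ moves as follows.

1. During $I_{k-2}$, its first coordinate is accelerated from rest to the speed $v_{k-2}$ by the force $-v_{k-2}/S_{k-2}$.
2. During $I_{k-1}$, its second coordinate is accelerated in the same way to the speed $v_{k-1}$, while the first moves freely.
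3. During $I_k$, if $k\ge1$, it bounces on the windows of $\mathcal W_{j(k)}$ in order, until they are exhausted or its squared speed has at least doubled. Otherwise it flies freely. Let $\bar z_k$ be its final velocity, and put $E_k=\|\bar z_k\|^2$.
4. During $I_{k+1}$, the force $\bar z_k/S_{k+1}$ brings it to rest, and it then stays at rest.

For $k<0$ we put $v_k=1$. A coordinate whose acceleration interval has a negative index has speed $1$ from time $0$. This defines $x_0=z_0$.

The bounces of particle $k$ end before the time $5a_k\le a_{k+1}/2$. Its speed never exceeds $\sqrt{E_k}$, and
$$v_{k-2}^2+v_{k-1}^2\le E_k\le2\Theta\big(v_{k-2}^2+v_{k-1}^2\big).$$
Apart from the bounces, the total force on $I_k$ is a constant vector $h_k$. It stops particle $k-1$ and accelerates one coordinate of each of the particles $k+1$ and $k+2$. In particular, it is orthogonal to the bounces made during $I_k$.

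Particle $k-1$ flies freely during the second half of $[0,a_k]$, and its coordinates are nonnegative. Therefore
$$A_k:=\langle h_k,X_{n_k}\rangle=\frac{\langle\bar z_{k-1},X_{n_k}\rangle}{S_k}\asymp E_{k-1}\frac{a_k}{a_{k+1}}. \tag{3.11}$$
We choose $v_k$ so that $\langle h_k,X_{n_{k+1}}\rangle=A_{k+1}$. By Lemma 2.3(ii), this means
$$2v_k^2=\rho_kE_{k-1}+\zeta_k(A_k-A_{k+1}). \tag{3.12}$$
The right side depends only on earlier speeds. We claim that
$$\frac1{16\Theta}\big(v_{k-3}^2+v_{k-2}^2\big)\le v_k^2\le4\Theta^2\big(v_{k-3}^2+v_{k-2}^2\big).$$
This holds for $k<0$. If it holds below $k$, then
$$v_{k-1}^2\le C(v_{k-4}^2+v_{k-3}^2)\le C(v_{k-3}^2+v_{k-2}^2),$$
so $E_k\le CE_{k-1}$. The last term of (3.12) is then at most $CE_{k-1}/K$ in absolute value, and the claim follows from Lemma 2.3(i). Thus the construction is well defined. The same inequalities give $v_{k-1}^2\asymp v_k^2\asymp E_k$.

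We now check the hypotheses of Lemma 3.3 for particle $k\ge1$ at the index $n_k$. Its coordinates are $X^{(1)}\ge v_{k-2}T_{k-1}$ and $X^{(2)}=v_{k-1}T_{k-1}/(1+\rho_{k-1})$. Hence
$$X^{(1)}v_{k-1}-X^{(2)}v_{k-2}\ge cE_ka_k .$$
So $\|X\|\|u\|\ge cE_ka_k$, and $u$ is a positive multiple of $(-X^{(2)},X^{(1)})$. The inner product of $u$ with the position is nonpositive up to $n_{k-1}$, convex in time on $I_{k-1}$, and zero at $n_k$. This proves (3.9).

By Lemma 3.3(i), we have $\|X\|\asymp a_k\sqrt{E_k}$ and $\|u\|^2\ge cE_k$ at both ends of each bounce. A window of $\mathcal W_{j(k)}$ lasts at most $Ca_kn_k^{-1/3}$, so Lemma 3.3(ii) applies when $a_1$ is large. We also obtain
$$E_k-v_{k-2}^2-v_{k-1}^2\ge c\gamma_{j(k)}E_k. \tag{3.13}$$

*Step 3: the convex function.* For $n\in I_l$ put $V_n=\langle h_l,X_n\rangle$. By (2.4),
$$V_n\ge A_l\frac{a_{l+1}-\tau_n}{T_l}+A_{l+1}\frac{\tau_n-a_l}{T_l}+cE_l\frac{(\tau_n-a_l)(a_{l+1}-\tau_n)}{a_{l+1}^2}. \tag{3.14}$$
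Together with (3.11), this gives, for large $K$,
$$V_n\ge cE_l\frac{\tau_n}{a_{l+1}}\quad\text{if }\tau_n\le\frac{a_{l+1}}2,\qquad V_n\ge A_{l+1}\quad\text{otherwise}. \tag{3.15}$$
In both cases $V_n\ge cE_l\tau_n/a_{l+2}$. We claim that $\langle h_k,X_n\rangle\le V_n$ for every $k$.

Let $k>l$. Then $\langle h_k,X_n\rangle=\langle\bar z_{k-1},X_n\rangle/S_k$. This vanishes if $k>l+3$. It is always at most $A_k$, and at most $CE_k\tau_n/a_{k+1}$. For $k=l+1$, the claim follows from (3.15). For $k=l+2$ and $k=l+3$, it follows from $V_n\ge cE_l\tau_n/a_{l+2}$.

Let $k<l$. After $n_{k+1}$, particle $k-1$ is at rest and all coordinates are nondecreasing. Hence $\langle h_k,X_n\rangle$ is nonincreasing in $n$. On $I_{k+1}$, the first coordinate of particle $k+2$ moves with speed $v_k$. Thus, for $n\in I_{k+1}$,
$$\langle h_k,X_n\rangle\le A_{k+1}-\frac{v_k^2}{S_k}(\tau_n-a_{k+1})\le A_{k+1}\frac{a_{k+2}-\tau_n}{T_{k+1}} .$$
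The right side is at most $V_n$ by (3.14), and it is zero at the end of $I_{k+1}$. This proves the claim.

The total force at $n\in I_l$ is $g_n=h_l+b_n$, where $b_n$ is the current bounce force or $0$. By the claim and Lemma 3.3(ii),
$$\langle g_n,X_n\rangle\ge V_n\ge0,\qquad\langle g_m,X_n\rangle\le\langle g_n,X_n\rangle\quad\text{for all }m,n\ge1 .$$
For $l\ge1$ we have $\|g_n\|^2\le CE_l/a_l\le C^l/K^{l-1}$, so the forces are bounded for large $K$. Define
$$G(x)=\max\Big\{0,\ \sup_m\langle g_m,x\rangle\Big\}.$$
This function is Lipschitz, convex and positively homogeneous, and $g_n\in\partial G(X_n/\tau_n)$. Hence $x_n=X_n/\tau_n$ is the sequence generated by (1.2). By (3.14), $\max_{n\in I_l}\tau_nG(x_n)\ge cE_l$. It remains to make $(E_l)$ unbounded.

*Step 4: the energy balance.* Put $U_k=\|z_{n_k}\|^2+\zeta_kA_k\asymp E_k$. By (3.12) and (3.13), for $k\ge1$,
$$U_{k+1}-U_k\ge c\gamma_{j(k)}E_k+(\rho_k-1)E_{k-1}+(\zeta_{k+1}-\zeta_k)A_{k+1}. \tag{3.16}$$
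To control the last two terms, define
$$\mu(\tau)=\frac2{\tau^2}\int_0^\tau\Lambda\in[\lambda_-,\lambda_+],\qquad s(\tau)=\tau\mu'(\tau).$$
Then $\Lambda=\tau(\mu+s/2)$, $|s|\le C$ and $|s'|\le C/\tau$. Write $\mu_k=\mu(a_k)$, $s_k=s(a_k)$ and $\beta_k=|s_k|+|s_{k+1}|+|\mu_{k+1}-\mu_k|$. By (2.2),
$$D_\tau(I_k)=\tfrac12T_k(a_{k+1}s_{k+1}+a_ks_k)+a_ka_{k+1}(\mu_k-\mu_{k+1}).$$
Using (2.3) and $\zeta_k=(1+\rho_k)S_k/T_k$, we deduce
$$\rho_k-1\ge c(s_{k+1})_+-C(s_{k+1})_--\frac{C\beta_k}K-\frac C{n_{k+1}},\qquad|\zeta_k-2\mu_{k+1}|\le C\beta_k+\frac C{n_{k+1}} .$$

The ratios $U_{k+1}/U_k$ lie between two positive constants. Hence $\log(U_{k+1}/U_k)$ equals $(U_{k+1}-U_k)/U_k$ times a factor $\asymp1$. Also $A_{k+1}\le CE_k/K$ and $\sum_{k\ge1}1/n_k<\infty$. Summing (3.16), we obtain
$$\log U_N\ge\sum_{k=1}^N\Big(c_1\gamma_{j(k)}+c_1(s_k)_+-C_1(s_k)_-\Big)-\frac CK\Big(\sum_{k=1}^N|s_k|+\int_0^{a_N}|s|\frac{d\tau}\tau\Big)-O(1). \tag{3.17}$$
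Here $c_1$ and $C_1$ depend only on $\lambda_\pm$, and $O(1)$ is bounded in $N$.

*Step 5: the choice of the indices.* Put $c_0=\min\{1,c_1/(2C_1)\}$. For $j\ge j_0$, where $j_0$ is large, let $s_j^*$ be the maximum of $s(\tau_n)$ over $2^j\le\tau_n<2^{j+1}$. Put
$$Q_j=(s_j^*+c_0\gamma_j)_+,\qquad\Sigma_i=\sum_{j_0\le j\le i}Q_j .$$
On $[2^j,2^{j+1}]$ we have $s\le s_j^*+C2^{-j/2}$. The integrals $\int_0^\tau s\,d\tau/\tau$ are bounded because $\mu$ is bounded. Hence the partial sums of $(s_j^*)$ are bounded below, and
$$\Sigma_i\to\infty,\qquad\int_0^{2^{i+1}}|s|\frac{d\tau}\tau\le2\Sigma_i+O(1). \tag{3.18}$$

Let $K=2^{p-1}$. Some residue class modulo $p$ contributes at least $\Sigma_i/p$ to $\Sigma_i$ for infinitely many $i$. For each $j\ge j_0$ in this class with $Q_j>0$, take an index at which $s_j^*$ is attained. Let these indices be $n_1<n_2<\cdots$. Then $a_{k+1}\ge Ka_k$ and $(s_k)_-\le c_0\gamma_{j(k)}$.

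The $k$th term of the first sum in (3.17) is therefore at least $\frac12c_1\big(\gamma_{j(k)}+(s_k)_+\big)$. Moreover, $\gamma_{j(k)}+(s_k)_+$ is at least $|s_k|$ and at least $Q_{j(k)}$. For one of the above values of $i$, let $N$ be the last index with $j(N)\le i$. For large $p$, (3.17) and (3.18) give
$$\log U_N\ge\Big(\frac{c_1}{4p}-\frac C{2^p}\Big)\Sigma_i-O(1).$$
Fix $p$ so large that the coefficient is positive. Then $(U_N)$ is unbounded, and so is $(E_N)$. ∎

**Corollary 3.4** *Let $0<\lambda<1/L$, and let $(\delta_n)$ be a bounded real sequence. Call $\epsilon>0$ admissible if the steps $\lambda_n=\lambda+\epsilon\delta_n$ lie in a compact subinterval of $(0,1/L)$ and (1.2), without errors, satisfies $\Phi(x_n)-\Phi^*=O(1/n^2)$ for every problem (1.1) in every Hilbert space and every $x_0$. The following statements are equivalent:*

(i) *$(\delta_n)$ satisfies $(\mathrm R_r)$ for some $r>0$,*

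(ii) *every sufficiently small $\epsilon>0$ is admissible,*

(iii) *some $\epsilon>0$ is admissible.*

*Proof* An interval is $r$-resonant for $(\delta_n)$ exactly when it is $\epsilon r$-resonant for $(\lambda_n)$. Theorem 3.1(i) gives (i)⇒(ii), and Theorem 3.1(ii) gives (iii)⇒(i). The implication (ii)⇒(iii) is clear. ∎

*Remark 3.5* Theorem 3.1 does not decide the sequences that satisfy $(\mathrm R_r)$ at its upper level but not at its lower level. Part (i) requires $\sup\lambda_n<1/L$. The function in part (ii) is nonsmooth and is defined on an infinite-dimensional space. We do not claim necessity for smooth problems alone or in a fixed dimension.

## 4 Applications and examples

In this section, we verify condition $(\mathrm R_r)$, or its failure, for concrete step sizes.

### 4.1 Convex minimization problem

If two sequences satisfy $(\mathrm R_r)$ and $(\mathrm R_{r'})$, then their sum satisfies $(\mathrm R_{r+r'})$. The following cases can therefore be combined.

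**Lemma 4.1** *A real sequence $(\delta_n)$ satisfies $(\mathrm R_r)$ in each of the following cases:*

(i) $\sum(\delta_{n+1}-\delta_n)_+<\infty$,

(ii) $\sum\delta_n^2<\infty$,

(iii) *its partial sums eventually stay in a real interval of length $r/2$.*

*Proof* Let $I=(m,n]$ be $r$-resonant. The definition gives $1/|I|\le\frac1{4r}\sum_{m<k<n}(\delta_{k+1}-\delta_k)_+$, which proves (i). Since $D(I)=\sum_{k\in I}(2k-1-m-n)\delta_k$, the Cauchy–Schwarz inequality gives $1/|I|\le r^{-2}\sum_{k\in I}\delta_k^2$, which proves (ii). In case (iii), formula (2.2) shows that no interval with large $m$ is resonant. ∎

**Theorem 4.2** *Let $(b_n)$ be positive and nonincreasing, with $0<\lambda-b_1$ and $\lambda+b_1<1/L$. The rate $O(1/n^2)$ holds for (1.2) without errors, for every problem (1.1) and all steps with $|\lambda_n-\lambda|\le b_n$, if and only if $\sum b_n^2<\infty$. In that case the iterates converge weakly to a solution.*

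*Proof* Sufficiency follows from Lemma 4.1(ii) and Theorem 3.1(i).

Suppose that $\sum b_n^2=\infty$, and let $r=16(\lambda+b_1)$. Put $\beta_k=b_{2^{k+1}}$ and $h_k=\lfloor r/\beta_k\rfloor+1$. Then $\sum2^k/h_k^2=\infty$. Fill $(2^k,2^{k+1}]$ with as many disjoint intervals of length $2h_k$ as possible. Use the step $\lambda-\beta_k$ on the first half of each interval, $\lambda+\beta_k$ on the second half, and $\lambda$ elsewhere.

Each of these intervals has $D=2\beta_kh_k^2>2rh_k$, so it is $r$-resonant. If $2h_k\le2^k$, their reciprocal lengths add up to at least $2^k/(8h_k^2)$. The other values of $k$ contribute a finite amount to $\sum2^k/h_k^2$. Thus $(\mathrm R_r)$ fails, and Theorem 3.1(ii) applies. ∎

*Example 4.3* Let $\lambda_n=\lambda+\epsilon n^{-p}\sin(n^q)$ with $p>0$, $0<q<1$ and $0<\lambda-\epsilon<\lambda+\epsilon<1/L$.

If $q<p$, the steps have bounded variation. If $q>1-p$, the series $\sum n^{-p}\sin(n^q)$ converges, by summation by parts and the Kusmin–Landau bound $\sum_{n\le N}\sin(n^q)=O(N^{1-q})$. In both cases the rate and weak convergence hold.

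If $p\le q<1-p$, the rate fails for some problem, however small $\epsilon$ is. Indeed, $\lambda_{n+1}-\lambda_n\ge cn^{q-1-p}$ on a positive proportion of the indices, in stretches of length of order $n^{1-q}$. For any $r$, these stretches can be cut into $r$-resonant intervals of length of order $n^{(1+p-q)/2}=o(n^{1-q})$. The sum of the reciprocal lengths diverges with $\sum n^{q-1-p}$.

### 4.2 Split feasibility problem

Let $A:H_1\to H_2$ be a nonzero bounded linear operator between real Hilbert spaces. Let $C\subset H_1$ and $Q\subset H_2$ be closed convex sets with $C\cap A^{-1}Q\ne\emptyset$.

**Theorem 4.4** *Let $(\gamma_n)\subset[a,b]\subset(0,1/\|A\|^2)$ be the sum of a sequence of bounded variation and a square-summable sequence, and let $\sum n\|\varepsilon_n\|<\infty$. Let $y_1=x_0\in H_1$ and*
$$\begin{cases}x_n=P_C\big(y_n-\gamma_nA^*(Ay_n-P_QAy_n)+\varepsilon_n\big),\\ y_{n+1}=x_n+\dfrac{t_n-1}{t_{n+1}}(x_n-x_{n-1}).\end{cases}$$
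*Then $\operatorname{dist}(Ax_n,Q)=O(1/n)$, and $(x_n)$ converges weakly to a point of $C\cap A^{-1}Q$.*

*Proof* Apply Lemma 4.1 and Theorem 3.1(i) with $f(x)=\frac12\operatorname{dist}(Ax,Q)^2$, $L=\|A\|^2$, and $G$ the indicator function of $C$. ∎

All the choices of $\gamma_n$ in [7, Table 1] satisfy these hypotheses, including the oscillating ones of the form (1.3). For split feasibility without the viscosity term, they can therefore be used with the inertial parameters of FISTA at every iteration.

### 4.3 Soft thresholding

The last example shows that convergence of the steps does not even imply boundedness of the iterates.

*Example 4.5* Let $H=\mathbb R$, $f=0$, $G(x)=|x|$ and $\lambda>0$. We construct positive steps $\lambda_n=\lambda+O(n^{-1/2})$ and a point $x_0$ such that (1.2), without errors, satisfies $\limsup|x_n|/n>0$.

Let $I_j=(j^2,(j+1)^2]$ and $v_j=\lambda T_j/2$. Then $T_j\asymp j^3$ and $T_{j+1}/T_j=1+O(1/j)$. Use the step $\lambda+\alpha_j$ on the first $j$ indices of $I_j$ and $\lambda+\alpha_j'$ on the others. We require
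$$S_j=v_j+v_{j+1},\qquad M_j=T_jv_j .$$
After division by $T_j$ and $T_j^2$, respectively, this is a linear system for $(\alpha_j,\alpha_j')$. Its right side is $O(1/j)$, and its matrix tends to the invertible matrix with rows $(\frac12,\frac12)$ and $(\frac38,\frac18)$. Thus $\alpha_j,\alpha_j'=O(1/j)$, and the steps are positive for $j\ge j_0$.

By Lemma 2.3(ii), a trajectory that enters $I_j$ at $X=0$ with velocity $\pm v_j$, under the force $\pm1$, leaves it at $X=0$ with velocity $\mp v_{j+1}$. By (2.4), the position has the sign of the force in between. So the force is a subgradient of $|\cdot|$ at every step.

On $(0,j_0^2]$, use a constant step, the force $1$ and $x_0=M/T$. The trajectory returns to $0$ with the speed $S-M/T>0$. This speed is proportional to the step, which we choose to make it equal to $v_{j_0}$.

The resulting trajectory is a run of (1.2). By (2.4), $|X_n|\ge cT_j^2$ near the middle of $I_j$. There $|x_n|\ge c'j^2$, which is of order $n$.

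## 5 Conclusion

We have obtained a criterion for the accelerated rate of FISTA with its classical inertial parameters and steps in a compact subinterval of $(0,1/L)$. It has the following consequences.

1. A bounded pattern of oscillation preserves the rate $O(1/n^2)$ for all composite convex problems at small amplitude if and only if it satisfies $(\mathrm R_r)$ for some $r$. In that case the iterates also converge weakly.
2. Square summability is the exact requirement on a nonincreasing tolerance for the steps.
3. Convergence of the steps is not sufficient. Oscillations of order $n^{-1/2}$ can make the iterates unbounded in dimension one.

The sharp resonance level remains open.
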